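\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,enumitem,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\setlist[enumerate,1]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\env}{env}

\begin{document}

\title[An optimal stochastic implicit proximal point algorithm]{An Optimal Stochastic Implicit Proximal Point Algorithm for Minimax Problems with Coupled Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
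We study finite-sum strongly-convex-strongly-concave minimax problems with nonsmooth regularizers and a constraint $Ax+By+c=0$. Zhu, Wang and Dai stated a linear convergence theorem under an error bound for the multipliers and a saddle point condition. That condition forces the constraint to be independent of $x$, and we remove it. Under a dual error bound, a new variance-reduced implicit method converges linearly to a global solution for arbitrary $A$ and $B$. It needs $O((N+\sqrt N(\delta/\mu)(1+\chi))\log(1/\varepsilon))$ component calls for small $\varepsilon$. Here $N$ is the number of components, $\delta$ their similarity constant, $\mu$ the convexity-concavity modulus and $\chi$ a condition number of the coupling. We prove a matching lower bound for all randomized algorithms with gradient and implicit calls, whenever this cost exceeds the known unconstrained rate by a large constant factor.
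\end{abstract}
\keywords{minimax problem; coupled linear constraints; stochastic proximal point method; variance reduction; lower bound}
\maketitle

\section{Introduction}

\subsection{Problem setting}
In a minimax problem with coupled constraints, the choice of the minimizing player restricts the choices of the maximizing player. We study
\begin{equation}\label{P}
\begin{aligned}
&\min_{x\in\R^n}\max_{y\in\R^m}\quad \varphi(x)+\Phi(x,y)-\psi(y)\\
&\text{subject to}\quad Ax+By+c=0,
\end{aligned}
\end{equation}
where
\[
\Phi=\frac1N\sum_{i=1}^N\Phi_i,\qquad \Phi_i(x,y)=g_i(x)+f_i(x,y)-h_i(y).
\]
The $\Phi_i$ are continuously differentiable, $\varphi$ and $\psi$ are proper, closed and convex, $A\in\R^{q\times n}$, $B\in\R^{q\times m}$ and $c\in\R^q$. For $x\in\dom\varphi$, let $P(x)$ be the supremum of the objective over the feasible $y$, with $\sup\emptyset=-\infty$. A \emph{global solution} is a minimizer $x^*$ of $P$ together with a $y^*$ that attains $P(x^*)$.

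\subsection{Applications}
Proposition~\ref{prop:suff} verifies our error bound for the following two classes. Both allow $A\ne0$.

\subsubsection{Linear regression}
The saddle point form of ridge regression with joint linear constraints is a test problem in \cite{ZWD}. Here $\Phi$ is quadratic and $\varphi=\psi=0$. Our result applies whenever the optimal value is finite.

\subsubsection{Leader-follower problems}
Suppose that the follower has a smooth objective and satisfies independent balance equations whose right-hand side is set by the leader. The leader may have any convex regularizer or constraint. Our result applies when $P$ is strongly convex.

\subsection{Related work}
Tsaknakis, Hong and Zhang \cite{THZ} showed that linearly coupled minimax problems are NP-hard even for strongly-convex-strongly-concave objectives. They also introduced the dual problem that we use. The methods in \cite{DWZ,LM,ZXD} reach stationary points at sublinear rates.

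The closest work is by Zhu, Wang and Dai \cite{ZWD}, who adapt the stochastic proximal point method of \cite{MSU} to \eqref{P}. Their Theorem~5.3 states that the mean squared error in $(x,y)$ contracts asymptotically by $(1+2\alpha\mu)^{-1}$ per outer iteration. The step size satisfies $\alpha<1/L_{\max}$, where $L_{\max}$ is the largest smoothness constant of a component. Each outer iteration uses a full gradient, so the guarantee is at best of order $N(L_{\max}/\mu)\log(1/\varepsilon)$. With $L$ the Lagrangian, their hypotheses include
\begin{gather}
L(x^*,y,\lambda^*)\le L(x^*,y^*,\lambda^*)\le L(x,y^*,\lambda)\quad\text{for all }x,y,\lambda,\label{saddle}\\
\|\lambda-\lambda^*\|\le\kappa\|Ax+By+c\|\quad\text{at every iterate }(x,y,\lambda).\label{traj}
\end{gather}
Since $L$ is affine in $\lambda$, condition \eqref{saddle} forces $Ax+By^*+c=0$ for every $x\in\dom\varphi$. It therefore excludes all constraints that really involve $x$. Their step-size condition also needs a correction; see Remark~\ref{rem:counter}.

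Without the constraint, $O((N+\sqrt N\bar L/\mu)\log(1/\varepsilon))$ gradients suffice for components that are $\bar L$-smooth in mean square \cite{AM,LXZZ}. Nearly matching lower bounds for linear-span methods are in \cite{HXZ,LXZZ}. Under a similarity assumption, stochastic proximal point methods need $O((N+\delta^2/\mu^2)\log(1/\varepsilon))$ calls \cite{SCR}. A distributed method that treats one fixed component implicitly has the factor $N+\sqrt N\delta/\mu$ instead \cite{ZYL}.

Linear rates for smooth finite-sum minimax problems under Polyak--\L ojasiewicz (PL) conditions, without regularizers, are given in \cite{CYL}. Recent work on stationarity in nonconvex-strongly-concave finite sums includes \cite{PTJ2,Zhou1}. Lower bounds for PL minimization, which involve a single condition number, appear in \cite{BLL,PTJ1,YFL}. We know of no earlier optimal linear rate for coupled constraints.

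\subsection{Contributions}
Let $\theta$ be the PL constant of the dual function, let $a>0$ be any bound on $\|A\|$, and put $\chi=a^2/(\mu\theta)$.

Firstly, we prove linear convergence to a global solution of \eqref{P} without condition \eqref{saddle} (Theorem~\ref{thm:main}). The regularizers are arbitrary and the components need not be convex-concave. Under the hypotheses of \cite{ZWD}, the method gives q-linear convergence of $(x,y)$ even without \eqref{traj} (Corollary~\ref{cor:source}).

Secondly, the expected number of component calls is
\begin{equation}\label{rate}
O\Big(\Big(N+\sqrt N\,\frac\delta\mu\,(1+\chi)\Big)\log\frac{1+\chi}{\varepsilon}\Big).
\end{equation}
The term $N$ is not multiplied by $\chi$, and neither $\|B\|$ nor the smoothness constant of $\Phi$ appears. The method does not need to know $\theta$.

Thirdly, a fixed relative tolerance suffices in the subproblems. This also gives a version that uses only gradients of the components, with $\bar L$ in place of $\delta$ (Proposition~\ref{prop:inexact}).

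Finally, every randomized algorithm needs $\Omega(\sqrt N(\delta/\mu)\chi\log(1/\varepsilon))$ calls once $\chi\min\{1,\delta/(\mu\sqrt N)\}$ exceeds an absolute constant (Theorem~\ref{thm:lower}). In that range the product of the two condition numbers is unavoidable, and \eqref{rate} is optimal for small $\varepsilon$. Outside it, \eqref{rate} has the unconstrained factor $N+\sqrt N\delta/\mu$, and we claim no new lower bound. Numerical constants have not been optimized.

\subsection{Organization}
Section~\ref{sec:method} gives the assumptions and the algorithm. Section~\ref{sec:inexact} treats the subproblem. Section~\ref{sec:conv} proves linear convergence, and Section~\ref{sec:lower} proves the lower bound.

\subsection{Preliminaries}
Norms are Euclidean or spectral. We write $z=(x,y)$, $w=(x,y,\lambda)$ and $[N]=\{1,\dots,N\}$. We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
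\item\label{F1} If $F$ is continuous and strongly monotone on the whole space and $\phi$ is proper, closed and convex, then $F+\partial\phi$ has exactly one zero \cite{BC}.
\item\label{F2} If $\phi$ is proper, closed and strongly convex, then $\phi^*$ is finite and $(\phi^*\circ B^\top)^*(t)=\inf\{\phi(y):By=t\}$ \cite[Thm.~16.3]{R70}.
\item\label{F3} Suppose that $\phi$ has a Lipschitz gradient and a minimizer, and that $\|\nabla\phi\|^2\ge2\theta(\phi-\min\phi)$. Then $\phi-\min\phi\ge\frac\theta2\dist^2(\cdot,\arg\min\phi)$ \cite[Thm.~2, App.~A]{KNS}.
\end{enumerate}

\section{The Stochastic Proximal Point Method}\label{sec:method}

\subsection{Assumptions}
Define
\[
G_i(w)=(\nabla_x\Phi_i(z),-\nabla_y\Phi_i(z),0),\qquad G=\frac1N\sum_iG_i,\qquad E_i=G_i-G.
\]

\begin{assump}\label{as:basic}
There are $\mu>0$ and $\delta\ge\mu/\sqrt N$ with the following properties.
\begin{enumerate}[label=(H\arabic*)]
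\item\label{H1} $\Phi$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.
\item\label{H2} $\frac1N\sum_i\|E_i(w)-E_i(w')\|^2\le\delta^2\|z-z'\|^2$ for all $w,w'$.
\end{enumerate}
\end{assump}

The lower bound on $\delta$ can be met by enlarging $\delta$. Condition \ref{H2} holds with $\delta=\bar L$ if
\begin{equation}\label{Lbar}
\frac1N\sum_i\|G_i(w)-G_i(w')\|^2\le\bar L^2\|z-z'\|^2 .
\end{equation}
In particular, Assumption~\ref{as:basic} follows from assumption (A1) of \cite{ZWD}, which asks that every component be smooth and strongly-convex-strongly-concave.

The Lagrangian and the dual function are
\[
L(x,y,\lambda)=\varphi(x)+\Phi(x,y)-\psi(y)+\ip{\lambda}{Ax+By+c},\qquad d(\lambda)=\min_x\max_yL(x,y,\lambda).
\]
By \ref{F1}, $L(\cdot,\cdot,\lambda)$ has a unique saddle point $z(\lambda)=(x(\lambda),y(\lambda))$. Put
\[
d^*=\inf d,\qquad\Lambda^*=\arg\min d,\qquad W^*=\{(z(\lambda),\lambda):\lambda\in\Lambda^*\}.
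\]
The next lemma adapts the duality theory of \cite{THZ}. It shows that the nonconvexity of $d$ is controlled by $A$ and $\mu$ alone.

\begin{lem}\label{lem:dual}
Let \ref{H1} hold.
\begin{enumerate}
\item The map $z(\cdot)$ is Lipschitz, $\nabla d(\lambda)=Ax(\lambda)+By(\lambda)+c$, and
\begin{equation}\label{breg}
\begin{aligned}
&d(\lambda')-d(\lambda)-\ip{\nabla d(\lambda)}{\lambda'-\lambda}\\
&\quad\ge\frac\mu2\|z(\lambda')-z(\lambda)\|^2+\ip{\lambda'-\lambda}{A(x(\lambda')-x(\lambda))}
\ge-\frac{a^2}{2\mu}\|\lambda'-\lambda\|^2 .
\end{aligned}
\end{equation}
\item We have $d^*=\inf P$, and $z(\lambda^*)$ is a global solution for every $\lambda^*\in\Lambda^*$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $z=z(\lambda)$ and $z'=z(\lambda')$. Strong concavity and then strong convexity give
\[
d(\lambda')\ge L(x',y,\lambda')+\frac\mu2\|y'-y\|^2
\ge d(\lambda)+\frac\mu2\|z'-z\|^2+\ip{\lambda'-\lambda}{Ax'+By+c}.
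\]
With Young's inequality, this is \eqref{breg} with $Ax+By+c$ in place of $\nabla d(\lambda)$. Exchanging $\lambda$ and $\lambda'$ and adding gives $\mu\|z'-z\|\le\|[A\ B]\|\,\|\lambda'-\lambda\|$. The two inequalities then show that
\[
d(\lambda')-d(\lambda)-\ip{Ax+By+c}{\lambda'-\lambda}=O(\|\lambda'-\lambda\|^2).
\]
This proves (i).

Applying \ref{F2} to $\psi-\Phi(x,\cdot)$ at $t=-Ax-c$ gives $P(x)=\inf_\lambda\max_yL(x,y,\lambda)$. Hence $\inf P=d^*$. If $\lambda^*\in\Lambda^*$, then $\nabla d(\lambda^*)=0$, so $z(\lambda^*)$ is feasible with objective value $d^*$. Also $P(x(\lambda^*))\le\max_yL(x(\lambda^*),y,\lambda^*)=d^*$.
\end{proof}

\begin{assump}[Dual error bound]
There is $\theta>0$ such that
\begin{enumerate}[label=(H\arabic*),start=3]
\item\label{H3} $d^*>-\infty$ and $\|\nabla d(\lambda)\|^2\ge2\theta(d(\lambda)-d^*)$ for all $\lambda$.
\end{enumerate}
\end{assump}

This allows $d$ and $P$ to be nonconvex, and the multiplier need not be unique. Part (i) below covers inequality \eqref{traj} imposed at the points $(z(\lambda),\lambda)$.

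\begin{prop}\label{prop:suff}
Under \ref{H1}, each of the following implies \ref{H3}.
\begin{enumerate}
\item $\Lambda^*\neq\emptyset$ and $\dist(\lambda,\Lambda^*)\le\kappa\|Ax(\lambda)+By(\lambda)+c\|$ for all $\lambda$. One can then take $\chi=2\kappa a^2/\mu+(\kappa a^2/\mu)^2$.
\item $\Phi$ is quadratic, $\varphi=\psi=0$, and $\inf P$ is finite.
\item $\nabla\Phi$ is Lipschitz, $\psi=0$, $B$ has full row rank, and $P$ is strongly convex.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), take the nearest $\lambda'\in\Lambda^*$ in \eqref{breg}. This gives $d-d^*\le(\kappa+a^2\kappa^2/(2\mu))\|\nabla d\|^2$.

In (ii), $d$ is a quadratic function that is bounded below. Take for $\theta$ the least positive eigenvalue of its Hessian, or any $\theta$ if $d$ is constant.

For (iii), let $\Psi(x,t)=\max\{\Phi(x,y):Ax+By+c=t\}$. Write $y=B^\dagger(t-Ax-c)+u$ with $u\in\ker B$. The maximizing $u$ is Lipschitz in $(x,t)$ by strong concavity. Danskin's formula then shows that $\nabla\Psi$ is Lipschitz, say with constant $C$. At $x=x(\lambda)$ and $t=\nabla d(\lambda)$, the same formula gives
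\[
\nabla_t\Psi=-\lambda,\qquad\nabla_x\Psi=\nabla_x\Phi(z(\lambda))+A^\top\lambda\in-\partial\varphi(x).
\]
Thus $P=\varphi+\Psi(\cdot,0)$ has a subgradient at $x$ of norm at most $C\|t\|$. If $\mu_P$ is the modulus of $P$, then
\[
d(\lambda)=\varphi(x)+\Psi(x,t)+\ip\lambda t\le P(x)+\frac C2\|t\|^2\le d^*+\Big(\frac{C^2}{2\mu_P}+\frac C2\Big)\|t\|^2.\qedhere
\]
\end{proof}

\subsection{Implicit proximal point method}
Divide the objective by $\mu$ and the constraint by $2a$. This leaves $x$, $y$ and $\chi$ unchanged, and replaces $\delta$, $d$ and $\lambda$ by $\delta/\mu$, $d/\mu$ and $2a\lambda/\mu$. Until the end of Section~\ref{sec:conv} we therefore assume
\begin{equation}\label{scale}
\mu=1,\qquad \|A\|\le a=\tfrac12,\qquad\theta=1/(4\chi).
\end{equation}
Complexity bounds are always quoted in the original units.

As in the method of multipliers \cite{R76}, we apply proximal steps to $d$. Let
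\begin{gather*}
\env(\ell)=\min_\lambda\{d(\lambda)+\tfrac12\|\lambda-\ell\|^2\},\\
\mathcal M_\ell(w)=(\partial\varphi(x)+A^\top\lambda)\times(\partial\psi(y)-B^\top\lambda)\times\{Ax+By+c+\lambda-\ell\}.
\end{gather*}
The function minimized in $\env(\ell)$ is strongly convex by \eqref{breg}. Denote its minimizer by $\hat\lambda(\ell)$, and put $\hat w(\ell)=(z(\hat\lambda(\ell)),\hat\lambda(\ell))$.

\begin{lem}\label{lem:T}
The operator $T_\ell=G+\mathcal M_\ell$ is $\frac12$-strongly monotone, and its zero is $\hat w(\ell)$. Moreover, $\nabla d(\hat\lambda(\ell))=\ell-\hat\lambda(\ell)$ and $\|\hat w(\ell)-\hat w(\ell')\|\le2\|\ell-\ell'\|$.
\end{lem}

\begin{proof}
For $t\in T_\ell(w)$ and $t'\in T_\ell(w')$, the terms containing $B$ cancel, and
\[
\ip{t-t'}{w-w'}\ge\|w-w'\|^2+2\ip{A(x-x')}{\lambda-\lambda'}\ge\tfrac12\|w-w'\|^2 .
\]
The inclusion $0\in T_\ell(w)$ says that $z=z(\lambda)$ and $\nabla d(\lambda)+\lambda-\ell=0$. The Lipschitz bound follows from strong monotonicity, because $(0,0,\ell'-\ell)\in T_\ell(\hat w(\ell'))$.
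\end{proof}

\begin{rem}\label{rem:counter}
The multiplier step in \cite{ZWD} is explicit, and the step-size bound in their Theorem~5.3 does not involve $B$. That theorem fails as stated. Take $N=1$, $\Phi=(x^2-y^2)/2$, $\varphi=\psi=0$ and $A=c=0$. For any step size $\alpha>0$, let $t=\sqrt{3(3+2\alpha)/2}$ and $B=t/\alpha$. With exact subproblem solutions, their iteration is
\[
y^{k+1}=\frac{y^k+t\lambda^k}{1+\alpha},\qquad\lambda^{k+1}=\lambda^k-ty^{k+1}.
\]
It has the divergent trajectory $(y^k,\lambda^k)=(-2)^k(1,-2t/3)$. Yet their smoothness hypotheses hold, \eqref{saddle} holds at the origin, and \eqref{traj} holds with $\kappa=2\alpha/3$. Our method updates $x$, $y$ and $\lambda$ in one implicit step.
\end{rem}

\subsection{Stochastic approximation and variance reduction}
Outer iteration $s$ starts from $\tilde w^s$ and approximates $\hat w^s=\hat w(\tilde\lambda^s)$. Its inner loop keeps a reference point $\bar w^k$ and an estimate $v^k$ of $G(\bar w^k)$. After drawing an index $i_k$, it finds $w^{k+1}$ and a residual $r^{k+1}$ such that
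\begin{gather}
\begin{aligned}
r^{k+1}\in{}&G_{i_k}(w^{k+1})+\mathcal M_{\tilde\lambda^s}(w^{k+1})+v^k-G_{i_k}(\bar w^k)+u^k\\
&+\frac1\alpha(w^{k+1}-w^k)+\frac1{\alpha N}(w^{k+1}-\bar w^k),
\end{aligned}\label{step}\\
\|r^{k+1}\|\le\frac1{8\alpha}\|w^{k+1}-w^k\|.\label{tol}
\end{gather}
Here $u^0=0$ and, for $k\ge1$,
\begin{equation}\label{refl}
u^k=r^k+(G_{i_k}-G_{i_{k-1}})(w^k)-(G_{i_k}-G_{i_{k-1}})(w^{k-1}).
\end{equation}
An implicit stochastic step is biased, because $w^{k+1}$ depends on $i_k$. The term $u^k$ compensates for the bias and the residual of the preceding step.

This correction adapts the reflection of Malitsky and Tam \cite{MT}. The pull towards $\bar w^k$ comes from Alacaoglu and Malitsky \cite{AM}, and \eqref{tol} is a relative error test in the spirit of \cite{SS}. Between outer iterations we use the PAGE estimator \cite{PAGE}. Zhou \cite{Zhou1,Zhou2} also carries a recursive estimator from one regularized subproblem to the next.

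\subsection{Algorithm framework}
The step size $\alpha>0$, the inner loop length $K$ and the probability $p$ satisfy
\begin{equation}\label{par}
\alpha\le\frac1{8\sqrt N\delta},\qquad K\ge\frac{300}\alpha,\qquad p=\min\Big\{1,\frac KN\Big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Reflected stochastic implicit proximal point method}\label{alg}
\begin{algorithmic}
\Require $\tilde w^0$ and parameters satisfying \eqref{par}. Set $\tilde v^0=G(\tilde w^0)$.
\For{$s=0,1,\dots$}
\State Set $w^0=\bar w^0=\tilde w^s$ and $v^0=\tilde v^s$.
\For{$k=0,\dots,K-1$}
\State \textbf{(Sampling)} Draw $i_k$ uniformly from $[N]$.
\State \textbf{(Implicit step)} Find $w^{k+1},r^{k+1}$ satisfying \eqref{step} and \eqref{tol}.
\State \textbf{(Reference)} With probability $1/N$, set $(\bar w^{k+1},v^{k+1})=(w^{k+1},G(w^{k+1}))$.
\State Otherwise set $(\bar w^{k+1},v^{k+1})=(\bar w^k,v^k)$.
\EndFor
\State \textbf{(Outer update)} Set $\tilde w^{s+1}=\frac1K\sum_{k=1}^Kw^k$.
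\State With probability $p$, set $\tilde v^{s+1}=G(\tilde w^{s+1})$.
\State Otherwise draw a uniform batch $\mathcal S$ of size $K$, with or without replacement,
\State and set $\tilde v^{s+1}=\tilde v^s+\frac1K\sum_{i\in\mathcal S}\big(G_i(\tilde w^{s+1})-G_i(\tilde w^s)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

All draws in Algorithm~\ref{alg} are independent. The pair $(w^{k+1},r^{k+1})$ is selected by a deterministic rule, so each iterate takes finitely many values. We write $\E_s$ for expectation conditional on the history at the start of outer iteration $s$.

\subsection{Bound of variance}
Let $Z_s=\|\tilde v^s-G(\tilde w^s)\|^2$.

\begin{lem}\label{lem:var}
Under \ref{H2},
\[
\frac1p\,\E_sZ_{s+1}\le\Big(\frac1p-1\Big)Z_s+\frac{N\delta^2}{K^2}\,\E_s\|\tilde w^{s+1}-\tilde w^s\|^2 .
\]
\end{lem}

\begin{proof}
If $p=1$, then $Z_{s+1}=0$. Let $p=K/N<1$ and condition on the completed inner loop. When a batch is used, the error of the estimate changes by the batch mean of $E_i(\tilde w^{s+1})-E_i(\tilde w^s)$. Under either sampling scheme, this change has mean zero and second moment at most $\delta^2\|\tilde w^{s+1}-\tilde w^s\|^2/K$. A batch is used with probability $1-p$, and otherwise the new error is zero.
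\end{proof}

\section{Solving the Subproblem and Controlling Inexactness}\label{sec:inexact}

By \ref{H2}, every $E_i$ is Lipschitz with constant
\begin{equation}\label{Ei}
\sqrt N\delta\le1/(8\alpha).
\end{equation}

\begin{prop}\label{prop:inexact}
Under Assumption~\ref{as:basic} and \eqref{par}, each of the following rules is well defined and satisfies \eqref{step} and \eqref{tol}.
\begin{enumerate}
\item Solve \eqref{step} with $r^{k+1}=0$.
\item Assume \eqref{Lbar} and take $\delta=\bar L$. Replace $G_{i_k}(w^{k+1})$ by $G_{i_k}(w^k)$, and solve the resulting inclusion with zero left-hand side.
\item Assume in addition that $8\alpha(\sqrt N\bar L+\|[A\ B]\|)\le1$. Proceed as in (ii), and also evaluate the part $\mathcal Cw=(A^\top\lambda,-B^\top\lambda,Ax+By)$ of $\mathcal M_{\tilde\lambda^s}$ at $w^k$.
\end{enumerate}
\end{prop}

\begin{proof}
In (i), the operator is $T_{\tilde\lambda^s}+E_{i_k}+\alpha^{-1}(1+1/N)I$ plus a constant. It is strongly monotone by Lemma~\ref{lem:T} and \eqref{Ei}, so \ref{F1} applies. The operators in (ii) and (iii) are strongly monotone because $1/\alpha\ge8$ and $\|A\|\le\frac12$.

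In (ii), the residual is $G_{i_k}(w^{k+1})-G_{i_k}(w^k)$, and $G_{i_k}$ is $\sqrt N\bar L$-Lipschitz. In (iii), the residual has the further term $\mathcal C(w^{k+1}-w^k)$, and $\|\mathcal C\|=\|[A\ B]\|$.
\end{proof}

Rule (ii) uses only gradients of the components. Rule (iii) also reduces the subproblem to one proximal step for $\varphi$ and one for $\psi$. An iterative solver, such as a semismooth Newton method, may be stopped as soon as \eqref{tol} holds.

A \emph{component call} is one evaluation of some $G_i$, or one implicit step involving a single $G_i$.

\section{Convergence Analysis}\label{sec:conv}

Throughout this section, Assumption~\ref{as:basic}, \eqref{scale} and \eqref{par} hold. Put $\hat\lambda^s=\hat\lambda(\tilde\lambda^s)$ and
\[
X_s=\|\tilde\lambda^s-\hat\lambda^s\|^2,\qquad Y_s=\|\tilde w^s-\hat w^s\|^2,\qquad U_s=\|\tilde w^{s+1}-\hat w^s\|^2 .
\]

\begin{lem}\label{lem:inner}
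We have $\E_sU_s\le Y_s/75+4Z_s$.
\end{lem}

\begin{proof}
Fix $s$, and write $\E=\E_s$, $T=T_{\tilde\lambda^s}$ and $\hat w=\hat w^s$. Set $w^{-1}=w^0$, $\zeta^0=0$, $e^k=v^k-G(\bar w^k)$ and
\begin{align*}
\zeta^{k+1}&=E_{i_k}(w^{k+1})-E_{i_k}(w^k)-r^{k+1},\\
\eta^k&=[E_{i_k}(w^k)-E_{i_k}(\bar w^k)]+[E_{i_k}(w^k)-E_{i_k}(w^{k-1})].
\end{align*}
By \eqref{refl}, $u^k=E_{i_k}(w^k)-E_{i_k}(w^{k-1})-\zeta^k$. Hence \eqref{step} reads
\begin{equation}\label{incl}
0\in T(w^{k+1})+\zeta^{k+1}-\zeta^k+\eta^k+e^k+\frac{w^{k+1}-w^k}\alpha+\frac{w^{k+1}-\bar w^k}{\alpha N}.
\end{equation}
Define
\begin{gather*}
D_k=\E\|w^k-\hat w\|^2,\qquad\bar D_k=\E\|\bar w^k-\hat w\|^2,\qquad S_k=\E\|w^k-w^{k-1}\|^2,\\
R_k=\E\|w^k-\bar w^k\|^2,\qquad\Pi_k=D_k+2\alpha\E\ip{\zeta^k}{w^k-\hat w}.
\end{gather*}
The update of the reference point gives
\[
\bar D_{k+1}-\bar D_k=(D_{k+1}-\bar D_k)/N,\qquad R_{k+1}\le\E\|w^{k+1}-\bar w^k\|^2.
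\]
Take the inner product of \eqref{incl} with $2\alpha(w^{k+1}-\hat w)$. Use the strong monotonicity of $T$, and expand the last two terms by $2\ip{b}{b'}=\|b\|^2+\|b'\|^2-\|b-b'\|^2$. After taking expectations, we obtain
\begin{equation}\label{one}
\begin{aligned}
&\alpha D_{k+1}+\Pi_{k+1}-\Pi_k+\bar D_{k+1}-\bar D_k+S_{k+1}+R_{k+1}/N\\
&\qquad\le2\alpha\E\ip{\zeta^k}{w^{k+1}-w^k}-2\alpha\E\ip{\eta^k+e^k}{w^{k+1}-\hat w}.
\end{aligned}
\end{equation}

We bound the three error terms. By \eqref{tol} and \eqref{Ei}, $\|\zeta^k\|\le\|w^k-w^{k-1}\|/(4\alpha)$. So the term with $\zeta^k$ is at most $(S_k+S_{k+1})/4$.

Given the history before $i_k$ is drawn, $\eta^k$ has mean zero. Also $\E\|\eta^k\|^2\le2\delta^2(R_k+S_k)$ by \ref{H2}. Since $64\alpha^2\delta^2\le1/N$,
\begin{align*}
-2\alpha\E\ip{\eta^k}{w^{k+1}-\hat w}&=-2\alpha\E\ip{\eta^k}{w^{k+1}-w^k}\\
&\le\frac{S_{k+1}}4+4\alpha^2\E\|\eta^k\|^2\le\frac{S_{k+1}}4+\frac{R_k+S_k}{8N}.
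\end{align*}

Finally, $e^k$ equals $e^0$ or $0$. So the term with $e^k$ is at most $\frac\alpha2D_{k+1}+2\alpha Z_s$.

Substituting these bounds into \eqref{one} gives
\[
\frac\alpha2D_{k+1}+\mathcal E_{k+1}\le\mathcal E_k+2\alpha Z_s,\qquad\mathcal E_k:=\Pi_k+\bar D_k+\frac{S_k}2+\frac{R_k}N .
\]
We have $\mathcal E_0=2Y_s$. Also $\mathcal E_K\ge0$, because $\Pi_K\ge D_K-(D_K+S_K)/4$. Summing over $k$ and using Jensen's inequality yields
\[
\E U_s\le\frac1K\sum_{k=1}^KD_k\le\frac4{\alpha K}Y_s+4Z_s\le\frac{Y_s}{75}+4Z_s.\qedhere
\]
\end{proof}

When $d^*$ is finite, define the nonnegative merit function
\[
\V_s=\env(\tilde\lambda^s)-d^*+\frac{Y_s}{32}+\frac{9Z_s}p .
\]
Its decrease needs no error bound.

\begin{lem}\label{lem:descent}
If $d^*>-\infty$, then $\E_s\V_{s+1}\le\V_s-\frac14X_s-\frac1{64}Y_s-\frac92Z_s$.
\end{lem}

\begin{proof}
Using $\hat\lambda^s$ as a trial point in the envelope gives
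\[
\env(\tilde\lambda^{s+1})\le d(\hat\lambda^s)+\tfrac12U_s=\env(\tilde\lambda^s)-\tfrac12X_s+\tfrac12U_s .
\]
By Lemma~\ref{lem:T},
\[
\sqrt{Y_{s+1}}\le\sqrt{U_s}+2\|\tilde\lambda^{s+1}-\tilde\lambda^s\|\le3\sqrt{U_s}+2\sqrt{X_s},
\]
so $Y_{s+1}\le18U_s+8X_s$. We also have $\|\tilde w^{s+1}-\tilde w^s\|^2\le2U_s+2Y_s$, and $9N\delta^2/K^2\le10^{-4}$ by \eqref{par}. With Lemma~\ref{lem:var}, these estimates give
\[
\E_s\V_{s+1}\le\V_s-\tfrac14X_s-\big(\tfrac1{32}-2\cdot10^{-4}\big)Y_s-9Z_s+1.1\,\E_sU_s .
\]
Apply Lemma~\ref{lem:inner}, and note that $1.1/75+2\cdot10^{-4}<1/64$ and $4.4<9/2$.
\end{proof}

We measure the initial error by the scale-invariant quantity
\[
\Delta_0=\frac{d(\tilde\lambda^0)-d^*}\mu+\|\tilde z^0-z(\tilde\lambda^0)\|^2 .
\]

\begin{thm}\label{thm:main}
Let \ref{H1}--\ref{H3} hold, and put $\tau=\min\{1/(8\chi+2),\,p/2\}$. Then $W^*\neq\emptyset$, and Algorithm~\ref{alg} has the following properties from any starting point.
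\begin{enumerate}
\item The merit function converges q-linearly: $\E_s\V_{s+1}\le(1-\tau)\V_s$ for all $s\ge0$.
\item The iterates converge almost surely to a random point $w^\infty\in W^*$, whose $(x,y)$ part is a global solution of \eqref{P}. Moreover,
\begin{align*}
\E\|\tilde w^s-w^\infty\|^2&\le325\,\tau^{-2}(1-\tau)^s\Delta_0,\\
\E\dist^2(\tilde w^s,W^*)&\le50(1+\chi)(1-\tau)^s\Delta_0 .
\end{align*}
\item Let $0<\varepsilon\le\frac12$, take the largest $\alpha$ allowed by \eqref{par}, and let $K=\lceil300/\alpha\rceil$. Then $\E\dist^2(\tilde w^s,W^*)\le\varepsilon\Delta_0$ is reached with an expected number of component calls bounded by \eqref{rate}.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:T}, $\|\nabla d(\hat\lambda^s)\|^2=X_s$. Thus \ref{H3} gives
\[
\env(\tilde\lambda^s)-d^*=d(\hat\lambda^s)-d^*+\tfrac12X_s\le(2\chi+\tfrac12)X_s ,
\]
and (i) follows from Lemma~\ref{lem:descent}.

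We next bound $\V_0$. Let $t=\|z(\tilde\lambda^0)-z(\hat\lambda^0)\|$. Inequality \eqref{breg} with $\lambda=\hat\lambda^0$ and $\lambda'=\tilde\lambda^0$ gives
\[
d(\tilde\lambda^0)-d^*\ge X_0+\tfrac12t^2-\tfrac12t\sqrt{X_0}\ge\tfrac34X_0+\tfrac14t^2 .
\]
Hence $Y_0\le X_0+2t^2+2\|\tilde z^0-z(\tilde\lambda^0)\|^2\le8\Delta_0$. Since $Z_0=0$ and $\env\le d$, we get $\V_0\le\frac54\Delta_0$.

By Lemma~\ref{lem:inner},
\[
\E_s\|\tilde w^{s+1}-\tilde w^s\|^2\le2Y_s+2\E_sU_s\le65\V_s.
\]
The root mean squares of the increments are therefore summable. So $\tilde w^s$ converges almost surely and in mean square to some $w^\infty$. Summing the tail with $\sum_{j\ge0}(1-\tau)^{j/2}\le2/\tau$ gives the first bound in (ii).

Since $\sum_s\E\V_s<\infty$, we have $\V_s\to0$ almost surely. Thus $\hat w^s\to w^\infty$ and $d(\hat\lambda^s)\to d^*$. Continuity of $d$ and $z(\cdot)$ gives $w^\infty\in W^*$.

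Now \ref{F3} and the Cauchy--Schwarz inequality give
\[
\dist(\tilde\lambda^s,\Lambda^*)\le\sqrt{X_s}+\sqrt{8\chi(d(\hat\lambda^s)-d^*)}\le\sqrt{(2+8\chi)(\env(\tilde\lambda^s)-d^*)}.
\]
For $\lambda^*\in\Lambda^*$ we have $\hat w(\lambda^*)=(z(\lambda^*),\lambda^*)$. By Lemma~\ref{lem:T} and Cauchy--Schwarz again,
\[
\dist(\tilde w^s,W^*)\le\sqrt{Y_s}+2\dist(\tilde\lambda^s,\Lambda^*)\le\sqrt{(40+32\chi)\V_s}.
\]
This proves the second bound in (ii).

An inner step uses one implicit step and at most five gradients. The reference update adds one call in expectation. The outer update uses at most $pN+2K\le3K$ calls in expectation. The expected total is therefore at most
\[
N+10K\Big\lceil\frac1\tau\log\frac{50(1+\chi)}\varepsilon\Big\rceil .
\]
Since $K/\tau=\max\{(8\chi+2)K,2N\}$ and $K=O(\sqrt N\delta/\mu)$, this proves (iii).
\end{proof}

For rule (iii) of Proposition~\ref{prop:inexact}, the same count gives \eqref{rate} with $\sqrt N\delta/\mu$ replaced by $\sqrt N\bar L/\mu+\|[A\ B]\|/a$. This also bounds the number of matrix-vector products and of proximal steps for $\varphi$ and $\psi$.

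We finally recover the conclusions of \cite[Thm.~5.3]{ZWD} under its own hypotheses.

\begin{cor}\label{cor:source}
Suppose that \eqref{saddle} holds in place of \ref{H3}.
\begin{enumerate}
\item Fix any $x'\in\dom\varphi$. Add the indicator of $\{y:Ax'+By+c=0\}$ to $\psi$, and run Algorithm~\ref{alg} without a multiplier and with $K\ge N$. Then
\[
\E_s\|\tilde z^{s+1}-z^*\|^2\le\tfrac1{75}\|\tilde z^s-z^*\|^2 .
\]
The parameters can be chosen so that an outer iteration uses $O(N+\sqrt N\delta/\mu)$ calls in expectation.
\item If the outer iterates of the unmodified algorithm satisfy \eqref{traj}, then they converge r-linearly in mean square to $w^*=(x^*,y^*,\lambda^*)$.
\end{enumerate}
\end{cor}

\begin{proof}
By \eqref{saddle}, $Ax$ is constant on $\dom\varphi$, and $z^*$ is the saddle point of the modified problem. As $p=1$, we have $Z_s=0$. So (i) is Lemma~\ref{lem:inner}.

For (ii), condition \eqref{saddle} gives $d(\lambda)\ge\inf_xL(x,y^*,\lambda)\ge d(\lambda^*)$, so $w^*\in W^*$. The constraint residual at $\hat w^s$ has norm $\sqrt{X_s}\le\sqrt{Y_s}$. Hence \eqref{traj} gives $\|\tilde\lambda^s-\lambda^*\|\le C\sqrt{Y_s}$, with $C=\kappa(1+\|[A\ B]\|)$. It follows that $\env(\tilde\lambda^s)-d^*\le C^2Y_s/2$. By Lemma~\ref{lem:descent}, $\E\V_s$ then decreases geometrically. Finally, $\|\tilde w^s-w^*\|\le(1+2C)\sqrt{Y_s}$ by Lemma~\ref{lem:T}.
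\end{proof}

\section{Lower Complexity Bound}\label{sec:lower}

\subsection{Oracle model}
An algorithm knows $A,B,c,\varphi,\psi$ and all parameters. In each call it names an index $i$ and makes one of two requests. A \emph{gradient call} returns $\Phi_i$ and $\nabla\Phi_i$ at a given point. An \emph{implicit call} takes a vector $u$ and weights $t_1,t_2,t_3>0$, and returns the solution of
\[
u\in G_i(w)+(\partial\varphi(x)+A^\top\lambda)\times(\partial\psi(y)-B^\top\lambda)\times\{Ax+By+c\}+(t_1x,t_2y,t_3\lambda).
\]
Any of $x,y,\lambda$ may be frozen at a given value, in which case its equation is dropped. The call is refused unless the system is strongly monotone in the free variables.

This model contains the steps of Algorithm~\ref{alg} and the single-sample steps of \cite{ZWD}. Indices, inputs, stopping time and output may be any measurable functions of the past answers and a random seed. No span condition or bound on the inputs is imposed.

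\begin{thm}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $N\ge2$, $0<\varepsilon\le10^{-7}$ and
\begin{equation}\label{regime}
\chi\min\{1,\delta/(\mu\sqrt N)\}\ge C_0 .
\end{equation}
Consider the problems that satisfy \ref{H1}--\ref{H3} with these parameters and have a unique solution. Suppose that a randomized algorithm achieves $\E\|x^{\rm out}-x^*\|^2\le\varepsilon\Delta_0$ on all of them, with $\Delta_0$ taken at the origin. Then on one of them its expected number of calls is at least
\[
c_0\sqrt N\,\frac\delta\mu\,\chi\log\frac1\varepsilon .
\]
This problem can be chosen with $\varphi=\psi=0$, with every $\Phi_i$ satisfying \ref{H1}, and with \eqref{Lbar} holding for $\bar L=\delta+2\mu$.
\end{thm}

Under \eqref{regime}, this matches \eqref{rate} up to an absolute constant for $\varepsilon\le\min\{10^{-7},1/\chi\}$.

The construction uses a quadratic chain with a separable nonconvex term, as in \cite{CDHS}, with geometric weights as in \cite{YFL}. Odd and even links go to different components, as in \cite{WS}. The main step is Lemma~\ref{lem:hard}, which proves a sharp error bound from the positivity of an inverse matrix.

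\subsection{The hard problem}
By scaling, take $\mu=a=1$. Set
\begin{gather*}
\beta=\frac\delta{8\sqrt N},\qquad\gamma=\frac1{8(1+\beta)},\qquad\sigma=\beta(1+\beta)\gamma^2=\frac\beta{64(1+\beta)},\qquad\omega=\frac{\chi\sigma}{12000},\\
\rho=1-\gamma,\qquad\nu=1-\frac\gamma\omega,\qquad s_l=\nu^l,\qquad J=\Big\lfloor\frac\omega{8\gamma}\log\frac1\varepsilon\Big\rfloor .
\end{gather*}
For large $C_0$, condition \eqref{regime} gives $\omega\ge2$, and hence $J\ge1$.

Let $\Gamma(t)=\int_0^t\min\{1,\max\{0,12t'-1\}\}\,dt'$. For a unit vector $\xi\in\R^M$, define
\[
H_\xi(u)=\Gamma\big(\ip\xi u-\Gamma(\|u\|-6)\big).
\]

\begin{lem}\label{lem:H}
The function $H_\xi$ has the following properties.
\begin{enumerate}
\item $\nabla H_\xi$ is $60$-Lipschitz, $\|\nabla H_\xi-\xi\|\le1$, and $0\le H_\xi(u)\le30\|u\|^2$.
\item $\nabla H_\xi(u)=\xi$ if $\ip\xi u\ge\frac16$ and $\|u\|\le6$.
\item $H_\xi$ and $\nabla H_\xi$ vanish if $\ip\xi u\le\|u\|/100$ or $\|u\|\le\frac1{12}$.
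\end{enumerate}
\end{lem}

\begin{proof}
The derivative $\Gamma'$ is $12$-Lipschitz. It is $0$ on $(-\infty,\frac1{12}]$ and $1$ on $[\frac16,\infty)$. The gradient $b(u)$ of $\Gamma(\|u\|-6)$ is $12$-Lipschitz, has norm at most $1$, and vanishes for $\|u\|\le6$. Now $\nabla H_\xi=\Gamma'(\cdot)(\xi-b)$. This gives (ii), the bound $\|\nabla H_\xi-\xi\|\le1$, and the Lipschitz constant $12\cdot4+12=60$.

For (iii), let $\ip\xi u\le\|u\|/100$. The argument of the outer $\Gamma$ is at most $0.08<\frac1{12}$ when $\|u\|\le8$. Otherwise it is at most $\|u\|/100-(\|u\|-7)<0$. The case $\|u\|\le\frac1{12}$ is immediate. The quadratic bound in (i) follows by expansion at $0$.
\end{proof}

A \emph{chain} has nodes $l=1,\dots,2J$. Node $l$ carries a minimizing variable $x_l$, maximizing variables $y_l,y_l'$, the constraint $x_l-y_l'=0$ and its multiplier $\lambda_l$, all in $\R^M$. Fix a unit vector $\xi_0$, and regard $x_0=\xi_0$ as a constant. Given orthogonal matrices $Q_1,\dots,Q_{2J}$, put $\xi_l=Q_l\xi_{l-1}$ and define the \emph{links}
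\[
\Theta_l=\beta\ip{y_l}{x_l-\rho Q_lx_{l-1}}+\frac\beta2\|x_l-\rho Q_lx_{l-1}\|^2+\sigma\big(30\|x_l\|^2-s_l^2H_{\xi_l}(x_l/s_l)\big).
\]
Take $N_0=\lfloor N/2\rfloor$ chains on disjoint variables, each with its own matrices. With norms taken over all chains, let
\[
\Phi_0=(1-30\sigma)\|x\|^2-\tfrac12\|y\|^2-\|y'\|^2 .
\]
Let $\Phi_{2j-1}$ be $\Phi_0$ plus $N$ times the sum of the odd links of chain $j$. Define $\Phi_{2j}$ likewise with the even links. If $N$ is odd, let $\Phi_N=\Phi_0$.

The substitution that multiplies all variables at node $l$ by $(Q_l\cdots Q_1)^\top$ is an isometry preserving the constraint. It turns the problem into the one with all $Q_l=I$.

\begin{lem}\label{lem:hard}
This problem satisfies \ref{H1} for every component, \ref{H2}, \ref{H3} with $\theta=1/\chi$, and \eqref{Lbar} with $\bar L=\delta+2$. It has a unique solution, in which $x_l^*=t_l\xi_l$ with $s_l/3\le t_l\le5s_l$. Moreover,
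\[
\Delta_0\le27N_0\sum_{l=1}^{2J}s_l^2,\qquad\|\lambda-\lambda^*\|\le\sqrt{\chi/\sigma}\,\|\nabla d(\lambda)\|\quad\text{for all }\lambda.
\]
\end{lem}

\begin{proof}
Each link is convex-concave by Lemma~\ref{lem:H}(i), and $2-60\sigma\ge1$. This gives \ref{H1}. The gradient of a link has Lipschitz constant at most $(\sqrt2+2)\beta+120\sigma\le\sqrt{32}\,\beta$. Links in one component have disjoint variables, and each chain meets two components. So the gradients of $\Phi_i-\Phi_0$ are Lipschitz in mean square with constant $\sqrt{64N}\beta=\delta$. This gives \ref{H2}. It also gives \eqref{Lbar}, since $\nabla\Phi_0$ is $2$-Lipschitz.

The remaining claims are additive over chains. We treat one chain, with $Q_l=I$ and $\xi_l=\xi$. Maximizing over $y$ and $y'$ gives
\begin{gather}
P(x)=\frac{\beta(1+\beta)}2\sum_l\|x_l-\rho x_{l-1}\|^2-\sigma\sum_ls_l^2H_\xi(x_l/s_l),\notag\\
d(\lambda)=\min_x\{P(x)+\|x+\lambda/2\|^2\}.\label{dP}
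\end{gather}

\emph{Step 1: a positive matrix.}
Let $R_{jk}=\gamma\rho^{j-k}$ for $1\le k\le j\le2J$, and $R_{jk}=0$ for $k>j$. Let $\Sigma=RR^\top$; both matrices act on the node index. The row and column sums of $R$ are at most $1$, so $\|R\|\le1$ and $\|\Sigma\|\le1$. Each row of $R$, and hence of $\Sigma$, has norm at most $\gamma/\sqrt{1-\rho^2}\le\sqrt\gamma$.

Put $x_l^\circ=\rho^l\xi$ and $b_l(x)=s_l\nabla H_\xi(x_l/s_l)$. The quadratic part of $P$ equals $\frac\sigma2\|R^{-1}(x-x^\circ)\|^2$. Therefore
\begin{equation}\label{fix}
x=x^\circ+\Sigma b(x)+\Sigma\nabla P(x)/\sigma .
\end{equation}

Suppose that vectors $b_k$ satisfy $\|b_k-s_k\xi\|\le s_k$ for all $k$, and $b_k=s_k\xi$ for $k<j$. We claim that
\begin{equation}\label{front}
\ip\xi{(x^\circ+\Sigma b)_j}\ge s_j/3,\qquad\|(x^\circ+\Sigma b)_j\|\le5s_j .
\end{equation}
The entries of $\Sigma$ and the numbers $\ip\xi{b_k}$ are nonnegative, and $s_j\le s_k\le1$ for $k<j$. So the inner product is at least $s_j$ times
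\[
\rho^j+\sum_{k<j}\Sigma_{jk}=\gamma\sum_{i\ge j}\rho^i+\gamma\sum_{i=1}^{j-1}\rho^i(1-\rho^i)\ge\gamma\sum_{i\ge1}\rho^i(1-\rho^i)=\frac\rho{1+\rho}\ge\frac13 .
\]
For the norm, let $\mathbf s=(s_l)$. We have $(R^\top\mathbf s)_j\le s_j$. Since $\nu-\rho\ge\gamma/2$, we also have $(R\mathbf s)_j\le s_j\gamma\nu/(\nu-\rho)\le2s_j$. The norm is thus at most $\rho^j+2(\Sigma\mathbf s)_j\le5s_j$. This proves \eqref{front}.

\emph{Step 2: an error bound for $P$.}
Let $b_l^*=s_l\xi$ and $x^*=x^\circ+\Sigma b^*$. By \eqref{front}, $x^*$ has the stated form. Fix $x$ and put $e=\nabla P(x)/\sigma$.

Suppose that $b(x)\ne b^*$, and let $j$ be the first index at which they differ. Then $\|(\Sigma e)_j\|\ge s_j/6$. Otherwise \eqref{fix}, \eqref{front} and Lemma~\ref{lem:H}(ii) would give $b_j(x)=b_j^*$. Hence $s_j\le6\sqrt\gamma\|e\|$. As $1-\nu^2\ge\gamma/\omega$,
\[
\|b(x)-b^*\|\le\frac{s_j}{\sqrt{1-\nu^2}}\le6\sqrt\omega\,\|e\| .
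\]
The bound $\|b(x)-b^*\|\le6\sqrt\omega\|e\|$ is trivial when $b(x)=b^*$. So \eqref{fix} gives, for every $x$,
\begin{equation}\label{EB}
\|x-x^*\|\le7\sqrt\omega\,\|\nabla P(x)\|/\sigma .
\end{equation}
The function $P$ is a positive definite quadratic minus a Lipschitz function, so it has a minimizer. By \eqref{EB}, the only minimizer is $x^*$. Since $P+30\sigma\|\cdot\|^2$ is convex,
\[
P(x)-P(x^*)\le\|\nabla P(x)\|\,\|x-x^*\|+30\sigma\|x-x^*\|^2\le1477\frac\omega\sigma\|\nabla P(x)\|^2 .
\]

\emph{Step 3: the dual function.}
Let $x=x(\lambda)$. By \eqref{dP}, $\nabla d(\lambda)=x+\lambda/2$ and $\nabla P(x)=-2\nabla d(\lambda)$. Hence
\[
d(\lambda)-d^*=P(x)-P(x^*)+\|\nabla d(\lambda)\|^2\le6000\frac\omega\sigma\|\nabla d(\lambda)\|^2=\frac\chi2\|\nabla d(\lambda)\|^2 .
\]
This is \ref{H3}. With $\lambda^*=-2x^*$, inequality \eqref{EB} also gives
\[
\|\lambda-\lambda^*\|\le(2+28\sqrt\omega/\sigma)\|\nabla d(\lambda)\|\le\sqrt{\chi/\sigma}\,\|\nabla d(\lambda)\| .
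\]

It remains to bound $\Delta_0$. Taking $x=x^*$ in \eqref{dP} gives $d(0)-d^*\le\|x^*\|^2\le25\sum_ls_l^2$. At $z(0)$ we have $y'=0$ and $y_l=\beta(x_l-\rho x_{l-1})$. Lemma~\ref{lem:H}(i) then gives $\|y\|^2\le2P(x)+60\sigma\|x\|^2$. Since $60\sigma\le1$ and $P(x^\circ)\le0$,
\[
\|z(0)\|^2\le2d(0)\le2\|x^\circ\|^2\le2\sum_ls_l^2 .\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound}
Let all the matrices be independent and Haar distributed. The conditioning argument below is a standard one for matrix-vector queries; compare \cite{BHSW}.

\begin{lem}\label{lem:info}
Let $M$ be large enough, depending only on $J$. Fix an algorithm and a chain. With probability at least $3/4$, the following holds: if the algorithm stops after fewer than $J$ calls to the two components of this chain, then
\begin{equation}\label{blind}
\ip{\xi_l}{x_l^{\rm out}}\le\|x_l^{\rm out}\|/100\quad\text{for all }l>J .
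\end{equation}
\end{lem}

\begin{proof}
Fix the random seed and the matrices of the other chains. Calls to other components do not involve the matrices of our chain. By the isometry above, whether a call is refused does not depend on the matrices either.

Call each request to a component of our chain a \emph{round}. Treat the output as the input of one further round, and give zero input to rounds that never occur. Consider a modified run in which, in round $t$, the term $H_{\xi_l}$ is deleted from every link $l>t$.

In the modified run, let $\mathcal U_l^t$ be the span of the input vectors at node $l$ in rounds $1,\dots,t$. There are at most $4t$ such vectors. Put $\mathcal W_1=\{0\}$ and
\[
\mathcal W_l=\mathcal U_{l-1}^{l-1}+Q_l^\top\mathcal U_l^{l-1}\qquad(2\le l\le2J).
\]
These spaces have dimension at most $16J$. Let $\pi_l$ be the norm of the projection of $\xi_{l-1}$ onto $\mathcal W_l$.

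\emph{Comparison of the two runs.}
The links of one component involve disjoint pairs of nodes, so each answer splits over these pairs. Consider a link $l>t$ in round $t$, and multiply the variables at node $l-1$ by $Q_l$. The gradient and the implicit system on this pair then become linear. They act identically on each of the $M$ coordinates, with coefficients that do not depend on the matrices. The linear system is strongly monotone, hence uniquely solvable, because it agrees with the true system near $x_l=0$, or everywhere if $x$ is frozen.

This part of the answer is therefore determined by the inputs and two sets of products: $Q_l$ times the inputs at node $l-1$, and $Q_l^\top$ times the inputs at node $l$. The input and answer vectors at node $l$ lie in $Q_l\mathcal W_l$. Every $u\in Q_l\mathcal W_l$ satisfies $|\ip{\xi_l}u|\le\pi_l\|u\|$.

Suppose that all $\pi_l\le1/100$. By Lemma~\ref{lem:H}(iii), the deleted terms and their gradients vanish at the points concerned. So every modified answer is the true answer; for implicit calls we use uniqueness of the solution. By induction, the two runs coincide. An output produced in a round $t\le J$ has $x_l^{\rm out}\in\mathcal U_l^{l-1}\subset Q_l\mathcal W_l$ for $l>J$. This gives \eqref{blind}.

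\emph{The size of $\pi_l$.}
Fix $l<2J$. Condition on all $Q_j$ with $j\ne l$, and on the above products with $Q_l$ and $Q_l^\top$ for all rounds $t<l$. These rounds contain no term $H_{\xi_j}$ with $j\ge l$, so they use $Q_l$ only through those products. The conditioning thus determines $\xi_{l-1}$, $\mathcal W_l$, the restriction of $Q_l$ to $\mathcal W_l$, and the inputs of round $l$. Hence it also determines $\mathcal W_{l+1}$.

Replacing $Q_l$ by $Q_lO$, where $O$ is orthogonal and fixes $\mathcal W_l$ pointwise, changes none of the products. Apply Haar invariance one product at a time. It shows that $Q_l$ is conditionally a uniform isometry from $\mathcal W_l^\perp$ onto $(Q_l\mathcal W_l)^\perp$.

Split $\xi_{l-1}$ along $\mathcal W_l$ and $\mathcal W_l^\perp$. The image of the first part under $Q_l$ has norm $\pi_l$. The image of the second has norm at most $1$ and a uniform direction in a space of dimension at least $M-16J$. Projecting onto $\mathcal W_{l+1}$ gives
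\[
\E\pi_{l+1}\le\E\pi_l+\sqrt{16J/(M-16J)} .
\]
Since $\pi_1=0$, we have $\E\sum_l\pi_l\le1/400$ for large $M$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the algorithm makes at most $N_0J/4$ calls in expectation on each of the problems above. On the random problem, the expected number of chains that receive at least $J$ calls is then at most $N_0/4$. By Lemma~\ref{lem:info}, the expected number of chains that satisfy \eqref{blind} is at least $N_0/2$.

On such a chain, for $l>J$,
\[
\|x_l^{\rm out}-x_l^*\|^2\ge\|x_l^{\rm out}\|^2-\frac{t_l}{50}\|x_l^{\rm out}\|+t_l^2\ge(1-10^{-4})t_l^2\ge\frac{s_l^2}{10}.
\]
Also,
\[
\sum_{l=J+1}^{2J}s_l^2\ge\frac{\nu^{2J}}2\sum_{l=1}^{2J}s_l^2,\qquad\nu^{2J}\ge e^{-4J\gamma/\omega}\ge\sqrt\varepsilon.
\]
The number $\Delta_0>0$ does not depend on the matrices. Lemma~\ref{lem:hard} therefore gives
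\[
\E\|x^{\rm out}-x^*\|^2\ge\frac{\sqrt\varepsilon}{1080}\Delta_0>\varepsilon\Delta_0,
\]
which is a contradiction. So some problem requires more than $N_0J/4$ calls in expectation. Since $\omega/\gamma=\chi\beta/96000$ and $\beta=\delta/(8\sqrt N)$, this number is at least $c_0\sqrt N\delta\chi\log(1/\varepsilon)$.
\end{proof}

\begin{rem}
When $\delta\ge\mu\sqrt N$, we have $\sigma\ge1/576$. The hard problem then satisfies the error bound of Proposition~\ref{prop:suff}(i) with $\kappa a^2/\mu\le24\sqrt\chi$. So in this range, for large $\kappa a^2/\mu$ and small $\varepsilon$, the optimal complexity in terms of the error bound constant is
\[
\Theta\Big(\sqrt N\,\frac\delta\mu\Big(\frac{\kappa a^2}\mu\Big)^2\log\frac1\varepsilon\Big).
\]
\end{rem}

\end{document}
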